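# TopRank: A Short Proof of the Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning to rank, a learner must discover a good ordering of items from the clicks on the lists it displays. The TopRank algorithm of Lattimore, Kveton, Li and Szepesvári does this in a broad class of click models. We give a new proof of its regret theorem, leaving the algorithm and the assumptions unchanged. The proof *(a)* needs no concentration of the click statistics around their means, *(b)* replaces the method of mixtures by a one-step inequality for the algorithm's own test statistic, *(c)* obtains the problem-dependent and problem-independent bounds from a single inequality, and *(d)* improves the constants.

## 1 Introduction

A search engine or recommender has $L$ items and room to display $K$ of them. It would like to learn the best list from user clicks while losing few clicks along the way. Algorithms for this problem are often tailored to one model of the user, such as the cascade model [3] or the position-based model [4]. Zoghi et al. [13] handled both with a single algorithm. Lattimore et al. [5] then weakened the assumptions further and introduced TopRank. Their main theorem gives a logarithmic problem-dependent regret bound and a problem-independent bound of order $\sqrt{K^3Ln\log n}$ over $n$ rounds.

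The proof in [5] uses six lemmas and two appendices. For each pair of items, it centers the difference in clicks at its mean conditional on that difference being nonzero. It then proves a two-sided, time-uniform concentration inequality by the method of mixtures. One side of the inequality shows that pairs are rarely ordered wrongly, and the other limits how often a pair is compared. The textbook account [6, Chapter 32] follows the same plan. So do de la Peña and Zou [2], who change the mixture and, with it, the algorithm's threshold. We know of no earlier proof that departs from this plan.

We shorten the argument with two observations. First, the theorem concerns expected regret, so the number of comparisons only has to be controlled in expectation. Let $S$ be the cumulative difference in clicks between a better and a worse item, and let $N$ be the number of its nonzero terms. The click model gives $\mathbb E[S]\ge\gamma\,\mathbb E[N]$, where $\gamma$ is the relative gap. The algorithm enforces $S\le1+\sqrt{2\ell N}$, where $\ell$ is a logarithmic factor. These two facts already bound $\mathbb E[S]$. Second, TopRank orders a pair when $N^{-1/2}\exp((S^+)^2/2N)$ reaches a fixed level, where $x^+=\max\{x,0\}$. For the wrong order this statistic is itself a supermartingale, so Markov's inequality bounds the probability of a mistake.

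The ingredients have a history. The two exchange arguments (Lemmas 1(a) and 3), the count behind Lemma 1(b) and the bound $S\le1+\sqrt{2\ell N}$ come from [5]. Summing drifts up to a stopping time is Wald's way of bounding the length of a sequential test [11]. The function $t^{-1/2}\exp(x^2/2t)$ appears in the work of Robbins [10]; see also [12]. Our one-step inequality adapts a coin-betting calculation of Orabona and Pál [8] and Orabona and Tommasi [9], with a positive part as in [1, 7]. What is new is the analysis of TopRank that results from combining these ideas. Everything we use is proved below.

## 2 Online learning to rank

The setting is that of [5]. The items are $[L]=\{1,\dots,L\}$, and $K\le L$ positions are visible. An action is a permutation $a$ of $[L]$, which puts item $a(k)$ in position $k$. In round $t\in[n]$ the learner picks an action $A_t$ and sees the click indicators $C_{t1},\dots,C_{tL}\in\{0,1\}$ of the items.

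Let $\mathcal F_t$ be the $\sigma$-algebra generated by the first $t$ rounds and let $\mathbb E_t[\cdot]=\mathbb E[\cdot\mid\mathcal F_t]$. For an unknown function $v$ with values in $[0,1]$,
$$
\mathbb P\big(C_{tA_t(k)}=1\mid\mathcal F_{t-1},A_t\big)=v(A_t,k).
$$
Clicks within a round may be dependent. The regret is
$$
R_n=n\max_a\sum_{k=1}^Kv(a,k)-\mathbb E\Big[\sum_{t=1}^n\sum_{i=1}^LC_{ti}\Big].
$$

## 3 Modeling assumptions

Each item has an unknown attractiveness $\alpha(i)\in[0,1]$. An action is *optimal* if it begins with $K$ most attractive items in order of decreasing attractiveness. We write $\sigma_{ij}$ for the transposition of items $i$ and $j$. The four assumptions of [5] are as follows.

**Assumption 1.** If $k>K$, then $v(a,k)=0$.

**Assumption 2.** Every optimal action maximizes $\sum_{k=1}^Kv(a,k)$.

**Assumption 3.** If $\alpha(i)\ge\alpha(j)$ and $a(k)=i$, then $\alpha(j)\,v(a,k)\ge\alpha(i)\,v(\sigma_{ij}\circ a,k)$.

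**Assumption 4.** If $a^*$ is optimal and $\alpha(a(k))=\alpha(a^*(k))$, then $v(a,k)\ge v(a^*,k)$.

We have cleared the denominator in Assumption 3, so that it also makes sense when $\alpha(j)=0$.

## 4 Algorithm

TopRank keeps a directed graph $G_t$ on the items, starting from $G_1=\emptyset$. An edge $(j,i)$ records the belief that $j$ is less attractive than $i$. Given $\delta\in(0,1)$ and a constant $c$, round $t$ has four steps.

1. Split the items into *blocks*. Start with $X=[L]$. The next block consists of those $j\in X$ for which there is no edge $(j,i)\in G_t$ with $i\in X$. Remove this block from $X$ and repeat until $X$ is empty.
2. Form $A_t$ by listing the blocks in the order found, shuffling each one uniformly and independently. Observe the clicks.
3. Set $U_{tij}=C_{ti}-C_{tj}$ if $i$ and $j$ share a block, and $U_{tij}=0$ otherwise. Let $S_{tij}=\sum_{s=1}^tU_{sij}$ and $N_{tij}=\sum_{s=1}^t|U_{sij}|$.
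4. Obtain $G_{t+1}$ by adding to $G_t$ every edge $(j,i)$ for which
$$
N_{tij}>0\quad\text{and}\quad S_{tij}\ge\sqrt{2N_{tij}\log\big(c\sqrt{N_{tij}}/\delta\big)}. \tag{1}
$$

Note that two items joined by an edge never share a block.

**Remark 1.** The constant in [5] is $c=4\sqrt{2/\pi}/\operatorname{erf}(\sqrt2)>3$. Our proof works for every $c\ge1$. As in [5], the learner may act arbitrarily once the graph has a cycle.

## 5 Regret analysis

**Theorem 1.** *Suppose that Assumptions 1–4 hold and $\alpha(1)>\dots>\alpha(L)$. Let $\delta\in(0,1)$ and $c\ge1$, and put $\Delta_{ij}=\alpha(i)-\alpha(j)$ and $\ell=\log(c\sqrt n/\delta)$. Then TopRank satisfies*
$$
R_n\le\frac{\delta nKL^2}{c}+\sum_{j=1}^L\sum_{i=1}^{\min\{K,j-1\}}\left(2+\frac{2(\alpha(i)+\alpha(j))\,\ell}{\Delta_{ij}}\right)
$$
*and*
$$
R_n\le\frac{\delta nKL^2}{c}+KL+\sqrt{4K^3Ln\ell}.
$$

This implies both parts of [5, Theorem 1]. There the first term is $\delta nKL^2$ and the summand is $1+6x$, where $x=(\alpha(i)+\alpha(j))\ell/\Delta_{ij}$. For their value of $c$ we have $x\ge\ell>1$, so our summand is $2+2x\le1+3x$.

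The plan is to follow the algorithm until its first mistake. We show that *(a)* a mistake is unlikely, and *(b)* until one occurs, the expected regret is covered by the statistics $S_{tij}$, which the test (1) keeps small.

Call a graph *correct* if each of its edges $(j,i)$ has $i<j$. A correct graph has no cycles. Let $\tau$ be the largest $t\le n$ such that $G_1,\dots,G_t$ are all correct. The event $\{t\le\tau\}$ belongs to $\mathcal F_{t-1}$, so for any bounded random variables $Y_t$ the tower rule gives
$$
\mathbb E\Big[\sum_{t=1}^\tau Y_t\Big]=\mathbb E\Big[\sum_{t=1}^\tau\mathbb E_{t-1}[Y_t]\Big]. \tag{2}
$$
For $i<j$ let $\gamma_{ij}=\Delta_{ij}/(\alpha(i)+\alpha(j))>0$. When the round $t$ is fixed, we abbreviate
$$
p_i=\mathbb E_{t-1}[C_{ti}]=\mathbb E_{t-1}\big[v(A_t,A_t^{-1}(i))\big].
$$

**Lemma 1.** *On the event $\{t\le\tau\}$, every item $i$ satisfies*
$$
\text{(a)}\ \ \mathbb E_{t-1}[U_{tij}]\ge\gamma_{ij}\,\mathbb E_{t-1}|U_{tij}|\ \text{ for all } j>i,
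\qquad
\text{(b)}\ \ \sum_{j=1}^L\mathbb E_{t-1}|U_{tij}|\le2K.
$$

*Proof.* Let $B$ be the block of $i$. If $j\notin B$, then $U_{tij}=0$. If $j\in B$, then $\mathbb E_{t-1}[U_{tij}]=p_i-p_j$ and $\mathbb E_{t-1}|U_{tij}|\le p_i+p_j$.

(a) For $j\in B$, the action $\sigma_{ij}\circ A_t$ has the same conditional law as $A_t$ and puts $j$ in position $A_t^{-1}(i)$. Hence $p_j=\mathbb E_{t-1}[v(\sigma_{ij}\circ A_t,A_t^{-1}(i))]$. Assumption 3 gives $\alpha(j)p_i\ge\alpha(i)p_j$, which rearranges to $p_i-p_j\ge\gamma_{ij}(p_i+p_j)$.

(b) Each $j\in B$ is uniformly distributed over $|B|$ positions. By Assumption 1, at most $K$ of these can be clicked. So $p_j\le K/|B|$ and $\sum_{j\in B}(p_i+p_j)\le2K$. ∎

Part (a) is all we need to bound the probability of a mistake.

**Lemma 2.** $\mathbb P(\tau<n)\le\delta L^2/c$.

*Proof.* Fix $i<j$. Write $U_t,S_t,N_t$ for $U_{tji},S_{tji},N_{tji}$, the statistics that govern the wrong edge $(i,j)$. Let $W_t=2$ when $N_t=0$, and otherwise let
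$$
W_t=\frac1{\sqrt{N_t}}\exp\left(\frac{(S_t^+)^2}{2N_t}\right).
$$
By (1), the edge $(i,j)$ is added in round $t$ only if $W_t\ge c/\delta$.

For $t\le\tau$, put $s=S_{t-1}^+$, $m=N_{t-1}$ and $\lambda=s/(m+1)$. We claim that
$$
W_t\le W_{t-1}\,(1+U_t\tanh\lambda). \tag{3}
$$
If $U_t=0$, the two sides are equal. If $U_t=\pm1$ and $m=0$, then $\lambda=0$ and $W_t\le\sqrt e<2$. If $U_t=\pm1$ and $m\ge1$, we use $S_t^+\le|s+U_t|$ and $\log\frac{m+1}m\ge\frac1{m+1}$ to get
$$
2\log\frac{W_t}{W_{t-1}}
\le\frac{(s+U_t)^2}{m+1}-\frac{s^2}m-\frac1{m+1}
=2\lambda U_t-\frac{s^2}{m(m+1)}
\le2\lambda U_t-\lambda^2.
$$
Since $\cosh\lambda\le e^{\lambda^2/2}$, it follows that $W_t/W_{t-1}\le e^{\lambda U_t}/\cosh\lambda=1+U_t\tanh\lambda$. This proves (3).

Now $\lambda\ge0$ is $\mathcal F_{t-1}$-measurable, and $\mathbb E_{t-1}[U_t]\le0$ by Lemma 1(a) because $U_t=-U_{tij}$. Hence $\mathbb E_{t-1}[W_t-W_{t-1}]\le0$ on $\{t\le\tau\}$, and (2) gives $\mathbb E[W_\tau]\le W_0=2$. By Markov's inequality, $(i,j)$ is added in round $\tau$ with probability at most $2\delta/c$. If $\tau<n$, then one of the $\binom L2\le L^2/2$ wrong edges is added in round $\tau$. A union bound finishes the proof. ∎

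Next we bound the regret of one round. Let $a^*$ be the identity permutation, which is optimal, and define
$$
r_t=\sum_{k=1}^Lv(a^*,k)-\sum_{j=1}^LC_{tj},
\qquad
Q=\{(i,j)\in[L]^2: i\le K,\ i<j\}.
$$
By Assumptions 1 and 2, $r_t\le K$ and $R_n=\mathbb E[\sum_{t=1}^nr_t]$.

**Lemma 3.** *On the event $\{t\le\tau\}$ we have $\mathbb E_{t-1}[r_t]\le\sum_{(i,j)\in Q}\mathbb E_{t-1}[U_{tij}]$.*

*Proof.* Let $B$ be a block and $I$ its set of positions. Let $b$ be the smallest item that lies in no earlier block. Edges of $G_t$ lead from $b$ only to smaller items, so $b\in B$. The items $1,\dots,b-1$ occupy earlier blocks, so $b\le k$ for all $k\in I$.

If an action $a$ puts $b$ in a position $k\in I$, then Assumptions 3 and 4 give
$$
v(a,k)\ge v(\sigma_{bk}\circ a,k)\ge v(a^*,k),
$$
where the first inequality is trivial if $b=k$. The position of $b$ is uniform on $I$, so $|B|\,p_b\ge\sum_{k\in I}v(a^*,k)$. Therefore
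$$
\sum_{k\in I}v(a^*,k)-\sum_{j\in B}p_j\le\sum_{j\in B}(p_b-p_j)=\sum_{j\in B\setminus\{b\}}\mathbb E_{t-1}[U_{tbj}].
$$
If $b>K$, then no position in $I$ is visible and the right side is zero. Otherwise each pair $(b,j)$ on the right belongs to $Q$. Now sum over the blocks. No pair occurs twice, and the pairs of $Q$ that do not occur have $\mathbb E_{t-1}[U_{tij}]\ge0$ by Lemma 1(a). ∎

*Proof of Theorem 1.* Write $\bar S_{ij}=\mathbb E[S_{\tau ij}]$ and $\bar N_{ij}=\mathbb E[N_{\tau ij}]$. The rounds after $\tau$ contribute at most $nK\,\mathbb P(\tau<n)$ to the regret. Using Lemma 2 for these rounds, and summing Lemmas 3 and 1 over $t\le\tau$ by means of (2), we obtain
$$
R_n\le\frac{\delta nKL^2}c+\sum_{(i,j)\in Q}\bar S_{ij},
\qquad
\gamma_{ij}\bar N_{ij}\le\bar S_{ij}\ \ (i<j),
\qquad
\sum_{(i,j)\in Q}\bar N_{ij}\le2K^2n. \tag{4}
$$

Fix $(i,j)\in Q$. Let $t\le\tau$ be the last round in which $i$ and $j$ share a block, which exists because they share one in round 1. Then $(j,i)\notin G_t$, so (1) fails at time $t-1$. Hence $S_{t-1,ij}\le\sqrt{2\ell N_{t-1,ij}}$, with both sides zero when $N_{t-1,ij}=0$. For every $\eta>0$ it follows that
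$$
S_{\tau ij}=S_{tij}\le1+\sqrt{2\ell N_{\tau ij}}\le1+\frac\ell\eta+\frac\eta2N_{\tau ij},
$$
where the last step is the inequality of arithmetic and geometric means. Taking expectations,
$$
\bar S_{ij}\le1+\frac\ell\eta+\frac\eta2\bar N_{ij}. \tag{5}
$$

For the first bound, choose $\eta=\gamma_{ij}$. By (4), the last term of (5) is at most $\bar S_{ij}/2$, so
$$
\bar S_{ij}\le2+\frac{2\ell}{\gamma_{ij}}.
$$
For the second bound, choose $\eta=\sqrt{L\ell/(Kn)}$ and sum (5) over the at most $KL$ pairs in $Q$. By (4),
$$
\sum_{(i,j)\in Q}\bar S_{ij}\le KL+\frac{KL\ell}\eta+\eta K^2n=KL+\sqrt{4K^3Ln\ell}.
$$
Substituting these two estimates into the first inequality of (4) proves the theorem. ∎

## 6 Conclusions

Both regret bounds for TopRank follow from one-round inequalities summed up to the first mistake. The probabilistic tools are the tower rule, Markov's inequality and a union bound. Compared with [5], the proof does without the conditioning on nonzero click differences, the two-sided failure event, the mixture integral and the high-probability bound on the number of comparisons. The separate argument for the problem-independent bound reduces to Lemma 1(b) and a second choice of $\eta$ in (5).

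As by-products, the coefficient of the logarithm in the problem-dependent bound falls from 6 to 2, and the algorithm may be run with $c=1$. The order of the bounds is unchanged, so the gap to the $\Omega(\sqrt{KLn})$ lower bound of [5] is not narrowed here.
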